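\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname{avg}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Learning to Price Electricity at the Minimax Rate:\\ Aggregate Feedback, Arbitrary Weather\\ and Forward-Looking Households}
\author{Claude}
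\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a grid operator that sees only total load learn weather-dependent prices that work as well as direct control of every device? We determine the minimax regret of this problem in the indifference-set model, measured in realized grid risk. Suppose that a large population has relative entropy at most $V$ from a reference distribution of household types, that the meter noise has level $\sigma$, and that households plan ahead with devices that have $r$ days of memory. Over $T$ days, up to absolute constants and truncation at $T$, the minimax regret is
\[
\sqrt{VT}+\sigma^{1/2}V^{1/4}T^{3/4}+(rV)^{1/3}T^{2/3}
\qquad\text{and}\qquad
V+\sigma\sqrt{VT}+\sqrt{rVT}
\]
for Lipschitz and for smooth risks, respectively. These rates do not involve the dimension of the context, and demand may be discontinuous in price. They are attained without exploration by one public tariff, arbitrarily small tie-breaking perturbations and, when $r>0$, occasional free days. For storage devices, we show that learning efficiently from total load is as hard as learning decision trees, whereas individual meters allow bounded regret in polynomial time. The last result follows from a tariff that turns any load forecaster into prices, and under which no household can influence its own price.
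\end{abstract}

\section{Introduction}

A grid supplied by wind and solar power needs demand that follows the weather. Air conditioners, water heaters, vehicle chargers and home batteries can provide this flexibility, since each delivers the same service under many different schedules. An operator could schedule these devices itself, but it would need to know and control all of them. Prices ask much less. The operator posts a tariff, and software in each home finds the cheapest acceptable schedule.

\citet{mehrabi} formalized this arrangement through \emph{indifference sets}, and showed that prices can match direct control in a mean-field limit. \citet{shang} observed that the right price changes from day to day, and proposed to learn a map from weather forecasts to prices using only aggregate consumption. Their simulations are encouraging. Their theory establishes universal approximation, and convergence to stationary points of an auxiliary clustering problem. It does not bound the risk that the grid actually bears. They also list forecast errors, synchronization of households, and consumers who anticipate the pricing policy as open issues.

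A small example shows why a guarantee on realized risk requires more than a good price map. There are two hours, and the operator wants a low peak. Half of the households need, on average, $f\in[0,1]$ units in the first hour, where $f$ depends on the weather. The others need one unit in either hour. The price $(1/2,1/2)$ maximizes the objective of \citet{shang} for every $f$, so the price map is constant. Yet the load is flat only if a fraction $(1-f)/2$ of the flexible households choose the first hour. Everything that has to be learned lies in how the tie is broken. Storage across days adds another difficulty, because today's load then depends on what households expect the learning algorithm to do tomorrow.

The main contribution of this paper is a characterization of how fast direct control can be matched in spite of these difficulties. Our method learns weights on prototype \emph{households}, and posts the price that would be optimal if those weights were correct. Specifically, we show the following.

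\begin{enumerate}
\item The method attains the two rates in the abstract (Theorem~\ref{thm:upper}). Indifference sets may be nonconvex and may depend on the weather in any way. Households may hold arbitrary beliefs about future tariffs. A finite population of size $n$ adds $T/\sqrt n$ or $T/n$.

\item No policy can improve any term of either bound by more than a constant factor in the worst case (Theorem~\ref{thm:lower}).

\item Aggregate feedback has a computational cost. For storage devices with hourly settings, a polynomial-time method with regret $\mathrm{poly}(d)\,T^{1-\gamma}$, where $d$ is the number of hours, would learn decision trees in polynomial time (Theorem~\ref{thm:hard}).

\item If classes of households are metered separately, pricing reduces efficiently to load forecasting with any forecaster. The resulting bound holds in every Nash equilibrium, for devices of any memory (Theorem~\ref{thm:serial}). With individual meters, the hard instances above are solved in polynomial time with bounded regret (Corollary~\ref{cor:serial}).
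\end{enumerate}

Section~\ref{sec:model} presents the model and the algorithm, and Section~\ref{sec:devices} relates them to household devices. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the appendices.

\subsection{Related work}

Regret bounds for demand response often assume affine demand \citep{jia}, which indifference sets do not produce. Another line of work models a population as a mixture of appliance types \citep{alizadeh} and learns it by Thompson sampling \citep{tucker,crowley}. We take the mixture representation from this literature. Our bounds are logarithmic in the number of types, allow infinitely many types, and compare with direct control. \citet{yu} study model-free price updates from aggregate load.

The closest contextual guarantees that we know of are those of \citet{jalota}, who learn equilibrium prices for a single good with strongly convex costs. They show that their guarantees cannot be had without strong convexity, and they leave forward-looking strategic behavior open. We avoid the first obstacle by perturbing prices slightly across households. Random price perturbations were used to control discontinuous demand, without contexts, by \citet{roth}. General reductions from contextual decisions to regression require exploration and pay for the number of actions \citep{foster}. Here a forecast has to be accurate only at the posted price, much as in self-tuning control \citep{astrom}.

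Several of our tools are standard. The weight update is the exponentiated gradient method of \citet{kivinen}, and the term $\sigma\sqrt{VT}$ corresponds to the rate of convex aggregation \citep{tsybakov}. The hardness proof adapts the reduction from disjoint DNF formulas to coverage functions of \citet{feldman}. The tariff of Section~\ref{sec:serial} applies the random-order dual method of \citet{agrawal} to forecasts, in a chain that resembles online boosting \citep{beygelzimer}. Its incentive property comes from the principle that an agent's price should depend only on other agents \citep{goldberg}. To our knowledge, the minimax characterization, its treatment of multi-day planning, and the computational separation between the two kinds of metering are new.

\section{Pricing against direct control}\label{sec:model}

There are $T$ days of $d$ hours, and $|\cdot|$ is the Euclidean norm. The context $X_t$ becomes public before day $t$. It takes values in a finite set $\mathcal X$ of any size, such as a set of digitized hourly forecasts. The process $X_{1:T}$, which we call the weather, has an arbitrary law known to everyone. Its histories of positive probability are the \emph{nodes} of a tree. A \emph{plan} $q$ assigns a load in the unit ball of $\reals^d$ to every node, and we write $q_t=q(X_{1:t})$. All other randomness is independent of the weather.

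\begin{enumerate}[label=\roman*)]
\item \textbf{Consumers.} A household of type $\theta$ has an indifference set $\bR_\theta$, which is any nonempty compact set of plans. For each realization of the randomness other than the weather, its loads must form a plan in $\bR_\theta$. It takes prices as given and minimizes its expected total bill. We identify types with their sets, under the Hausdorff metric. The \emph{population} $\nu$ is the distribution of types. It is the empirical distribution of $n$ households, or any Borel distribution in the mean-field case $n=\infty$.

\item \textbf{Grid operator.} If the average scheduled load on day $t$ is $y_t$, the operator bears risk $\rho_t(y_t)$. The function $\rho_t:\reals^d\to\reals$ is known, depends on $X_{1:t}$, and is convex and $1$-Lipschitz. It is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. The operator does not know $\nu$. After day $t$ it observes only $Y_t=y_t+\xi_t$, where the $\xi_t$ are independent, exogenous, and satisfy $\E e^{u\cdot\xi_t}\le e^{\sigma^2|u|^2/2}$ for all $u\in\reals^d$.
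\end{enumerate}

Peak net demand is a Lipschitz risk. The Euclidean norm of net demand agrees with a smooth risk as long as net demand stays away from zero. Forecast errors enter in two places. The noise $\xi_t$ includes the gap between scheduled and realized consumption. Further, $\rho_t(y)$ may be the expectation of a grid risk $\rho(y+\xi_t-q_{0,t})$ over this gap and over the renewable supply $q_{0,t}$.

Our benchmark is a controller that knows every household and chooses all of their plans. We even let it use convex combinations of plans. It therefore selects from the compact convex set $\mathcal K=\int\conv\bR_\theta\,d\nu(\theta)$. Let $y^*=\int q^*_\theta\,d\nu(\theta)$, with $q^*_\theta\in\conv\bR_\theta$, minimize the expected total risk over $\mathcal K$. The \emph{regret} of a pricing policy is
\[
\Reg=\E\sum_{t=1}^T\big[\rho_t(y_t)-\rho_t(y^*_t)\big].
\]

\begin{assumption}[Reference distribution]\label{as:kl}
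The operator has a distribution $\nu_0$ of types such that $\KL(\nu\,\|\,\nu_0)\le V$, where $1\le V\le T$.
\end{assumption}

For instance, $\nu_0$ could come from a building survey. If types come from a finite catalog $\Theta$ and $\nu_0$ is uniform, then \emph{every} population has $\KL(\nu\|\nu_0)\le\log|\Theta|$.

\begin{assumption}[Memory of $r$ days]\label{as:memory}
Let $q,q'\in\bR_\theta$ and let $v$ be a node of day $t$. Then some plan in $\bR_\theta$ agrees with $q$ outside the subtree rooted at $v$, and agrees with $q'$ on this subtree from day $t+r$ onward.
\end{assumption}

In words, a household can move from any plan to any other within $r$ days. When $r=0$, the set $\bR_\theta$ is a product of daily sets, as in \citet{shang}.

\subsection{Contextual pricing with prototype households}

We divide time into blocks. Each block has $r$ \emph{free days}, on which the price is zero, followed by $B$ \emph{paid days}. The last block is truncated at $T$. When a block starts at a node $v$, the operator announces a \emph{tariff} $p$, which assigns a price vector to every paid node of the block in the subtree of $v$. Write
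\[
\langle p,q\rangle_v=\E\Big[\sum_{t\text{ paid in the block}}p_t\cdot q_t\ \Big|\ v\Big],
\]
and let $\bR_\theta(v)$ be the set of restrictions of plans in $\bR_\theta$ to these paid nodes.

Each household is offered $p+Z$, with its own independent copy of $Z$. The values of $Z$ at different nodes are independent and uniform on a ball of radius $\tau$. Any $\tau\in(0,1/T]$ will do. The household's loads on the paid days are then
\begin{equation}\label{eq:response}
q_\theta(p+Z)=\argmin_{q\in\bR_\theta(v)}\langle p+Z,q\rangle_v ,
\end{equation}
where the minimizer is almost surely unique (Lemma~\ref{lem:exist}). Indeed, no strategy has a smaller conditional expected bill in this block. By Assumption~\ref{as:memory}, the household can attain this minimum in every block, making its transitions on the free days. Hence every optimal strategy satisfies \eqref{eq:response}, \emph{whatever the household believes about later tariffs}.

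Define the mean responses $g_\theta(p)=\E_Z\,q_\theta(p+Z)$ and $g_w(p)=\int g_\theta(p)\,dw(\theta)$. Algorithm~\ref{alg:main} maintains a distribution $w$ of prototype households. It posts a tariff that equals the marginal risk at the load these prototypes would produce. Such a tariff always exists, and is found by concave maximization (Lemma~\ref{lem:exist}).

\begin{algorithm}[ht]
\caption{Pricing with Prototype Households}\label{alg:main}
\textbf{Input:} block length $B$, step size $\eta=\min\{1/B,\sqrt{V/(\sigma^2T)}\}$, initial weights $w=\nu_0$.

\textbf{For} each block \textbf{do}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{Pricing.} Find a tariff $p$ whose predicted load $\hat y=g_w(p)$ satisfies $p_t\in\partial\rho_t(\hat y_t)$ at every paid node.
\item \textbf{Operation.} Offer $p+Z$ to each household, and observe $Y_t$ on the paid days.
\item \textbf{Learning.} Multiply the weight of each type $\theta$ by
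\[
\exp\Big(\eta\sum_{t\text{ paid in the block}}(Y_t-\hat y_t)\cdot g_\theta(p)_t\Big),
\]
evaluated along the realized weather, and normalize.
\end{enumerate}
\end{algorithm}

When $r=0$ we take $B=1$. There are then no free days, the tariff is a single day-ahead price vector, and the law of the weather is never used. In this case our guarantees hold for every individual sequence of contexts.

\section{Household device modeling}\label{sec:devices}

Our running example is a \emph{storage device} with daily constraints, so that $r=0$. Given hourly weather $x\in\reals^d$, its load $q$ and state $s$ satisfy
\begin{equation}\label{eq:storage}
s_h=a\,s_{h-1}+b\,q_h-c\,x_h,\qquad
\underline s_h\le s_h\le\overline s_h,\qquad
\underline q_h\le q_h\le\overline q_h,\qquad h=1,\dots,d .
\end{equation}
This covers the cooling model of \citet{shang}, with $s$ the negative indoor temperature, as well as batteries, vehicle chargers and inflexible loads. We suppose that $a,b,c,s_0$ and the $4d$ bounds lie on a grid of $G$ rational values. The catalog consists of those parameter vectors whose feasible sets are nonempty and lie in the unit ball for all $x\in\mathcal X$. Every population of such devices has relative entropy at most $(4d+4)\log G$ from the uniform distribution. For homes with several devices, this bound is multiplied by their number.

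For an example with $r>0$, take a lossless battery that keeps its charge overnight and can be filled or emptied within $r$ days. It satisfies Assumption~\ref{as:memory}: it moves at full power toward the state of charge of the other plan, and follows that plan once the two meet.

\section{Theoretical properties}\label{sec:theory}

We first determine the minimax regret under aggregate feedback. We then turn to computation and to strategic behavior.

\subsection{Minimax regret}

Define
\begin{align*}
\Lambda_{\rm Lip}&=\sqrt{VT}+\sigma^{1/2}V^{1/4}T^{3/4}+(rV)^{1/3}T^{2/3}+T/\sqrt n,\\
\Lambda_{\rm sm}&=V+\sigma\sqrt{VT}+\sqrt{rVT}+T/n .
\end{align*}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:kl} and~\ref{as:memory}, Algorithm~\ref{alg:main} with $B=1+\lfloor(r^2T/V)^{1/3}\rfloor$ satisfies
\[
\Reg\le7\,\Lambda_{\rm Lip}.
\]
If the risks are $\beta$-smooth, then with $B=1+\lfloor(rT/V)^{1/2}\rfloor$ it satisfies
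\[
\Reg\le(3\beta+4)\,\Lambda_{\rm sm}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The reason that no exploration is needed is as follows. Suppose that the prediction is correct at the posted price. Then the realized load minimizes, over everything that direct control could do, a linearization of the risk at that same load. By convexity it is optimal, however wrong the model may be at other prices. If the prediction is incorrect, the error itself moves $w$ toward $\nu$.

As a special case, take a mean-field population of storage devices with an exact aggregate meter. Under a $1$-smooth risk, the total regret is $O(d\log G)$, for every weather sequence and every horizon.

For the lower bound we give the operator more freedom. It may offer different price sequences to any shares of the households, chosen independently of their types. Households know their own types, the weather and the operator's policy. They learn about $\nu$ only from these and from past prices and readings. They break ties lexicographically.

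\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n=\infty$, $1\le V\le T$, $\sigma\ge0$ and $r\ge0$. There are a weather sequence, a noise law, a reference distribution $\nu_0$ and a $1$-Lipschitz risk such that every policy has
\[
\Reg\ge c_0\min\{T,\Lambda_{\rm Lip}\}
\]
on some population that satisfies Assumptions~\ref{as:kl} and~\ref{as:memory}. The same holds for $\Lambda_{\rm sm}$ with a $1$-smooth risk. For finite $n$, regrets of $c_0T/\sqrt n$ and $c_0T/n$, respectively, can be unavoidable even if the population is known.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $r=0$, the hard populations consist of storage devices, and the Lipschitz risk is peak demand. The terms involving $r$ show that, in the worst case, no treatment of multi-day planning has a better rate than free days.

\subsection{The computational cost of aggregation}

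Algorithm~\ref{alg:main} simulates every type in the catalog, and there are exponentially many storage devices with hourly settings. The next result shows that this difficulty belongs to the problem. It applies to every method, including those based on neural networks. Here a policy outputs, on each day, a list of price vectors and the shares of households that receive them.

\begin{theorem}\label{thm:hard}
Let $n=\infty$ and $\sigma=r=0$, and let the risk be peak demand. Suppose that a policy runs in time polynomial in $d$ and $T$. Suppose that for some constants $C,\gamma>0$ it has $\Reg\le Cd^CT^{1-\gamma}$ for all weather sequences with values in $\{-1,0,1\}^d$ and all populations of feasible storage devices with parameters in $\{-1,0,1\}$. Then decision trees are PAC learnable in polynomial time under arbitrary distributions.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Learning decision trees is a long-standing problem that is widely believed to be intractable, and the classical algorithm takes quasi-polynomial time \citep{ehrenfeucht}. Without a limit on computation, Theorem~\ref{thm:upper} gives regret $O(\sqrt{dT})$ on the same class.

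\subsection{Strategic households and separate meters}\label{sec:serial}

We now drop Assumptions~\ref{as:kl} and~\ref{as:memory}, and we no longer assume that households take prices as given. In exchange, the operator splits the households uniformly at random into $m$ classes of equal size, which are metered separately. Let $y_{t,j}$ be the average load of class $j$.

A \emph{forecaster} for class $j$ is any rule that produces a prediction $\hat y_{t,j}$ in the unit ball. It may use the weather so far, the prices of class $j$ through day $t$, and earlier readings from class $j$. On each day, the \emph{serial tariff} computes, for $j=1,\dots,m$ in turn,
\begin{equation}\label{eq:serial}
p_{t,j}=\argmax_{p}\Big\{p\cdot\sum_{l<j}\hat y_{t,l}-j\,\rho_t^*(p)-\frac\lambda2|p|^2\Big\},
\end{equation}
where $\rho_t^*$ is the convex conjugate of $\rho_t$. It then posts all $m$ prices a day ahead. For peak demand, \eqref{eq:serial} is a projection onto the simplex. Each household observes the weather, its class and its own prices. It may know the population and the operator's algorithm. We measure forecast error by
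\[
\Err_\alpha=\E\sum_{t=1}^T\frac1m\sum_{j=1}^m|y_{t,j}-\hat y_{t,j}|^\alpha,\qquad\alpha=1,2.
\]

\begin{theorem}\label{thm:serial}
Under the serial tariff, no household can influence any price that it is offered. In particular, when $r=0$, minimizing each day's bill is a dominant strategy. For arbitrary indifference sets and arbitrary forecasters, every Nash equilibrium satisfies
\begin{align*}
\Reg&\le2\,\Err_1+3T/\sqrt m&&\text{if }\lambda=\sqrt m,\\
\Reg&\le4\beta\,\Err_2+3\beta T(1+\log m)/m&&\text{if the risks are $\beta$-smooth and }\lambda=0.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:serial}
Suppose that meters are exact and that households break ties lexicographically.
\begin{enumerate}[label=(\alph*)]
\item Let each household be a storage device. If $n=\infty$, then metering $T^4$ sampled households individually gives $\Reg\le60\,dG+5$. For peak demand, this policy runs in time polynomial in $d$, $G$, $T$ and the bit length of the data. If $n<\infty$, then metering every household gives $\Reg\le60\,dG+3T/\sqrt n$.
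\item Let $n=\infty$, and let the indifference sets have arbitrary memory. Suppose that the households know $\nu$, while the operator knows only that $\nu$ is one of $N$ candidates. Then a serial tariff has $\Reg\le4\log_2N+3$ in equilibrium.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:serial}. Part (a) includes the populations of Theorem~\ref{thm:hard}, so the hardness there is caused by aggregation.

\section{Discussion}\label{sec:discussion}

Under indifference sets, the regret of well-chosen prices is controlled by the error in forecasting load at those prices. This is why the dimension of the context and the steepness of demand do not appear in the rates. It also suggests a role for neural networks. They can serve as the forecasters in Theorem~\ref{thm:serial}, and their observed errors then bound the distance to direct control.

Several limitations remain. The minimax statement is a worst case over catalogs and dimensions, and a fixed small catalog may allow faster rates. Loads are normalized in the Euclidean norm, so other units introduce factors of $d$. When $r>0$, Algorithm~\ref{alg:main} needs the law of the weather and optimizes over a large scenario tree. Its free days are charged in full in our bounds, but they may violate hard network limits. The serial tariff gives different prices to similar households, and it protects against individual manipulation but not against coalitions. Finally, we have not tested either method in a grid simulator. It would be valuable to find conditions on realistic devices under which free days can be dropped and aggregate feedback can be used efficiently.

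\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that the tariff exists, bound the regret by the prediction error, and then bound the prediction error.

\begin{lemma}\label{lem:exist}
The minimizer in \eqref{eq:response} is almost surely unique. For every $w$, the tariff in the pricing step of Algorithm~\ref{alg:main} exists.
\end{lemma}

\begin{proof}
Tariffs form a finite-dimensional space with inner product $\langle\cdot,\cdot\rangle_v$. The function $h_\theta(p)=\min_{q\in\bR_\theta(v)}\langle p,q\rangle_v$ is concave and $\sqrt B$-Lipschitz, and hence differentiable almost everywhere. Every minimizer is a supergradient, so at points of differentiability the minimizer is unique and equals the gradient. Since $p+Z$ has a density, the first claim follows.

By dominated convergence, the concave function $H(p)=\int\E_Zh_\theta(p+Z)\,dw(\theta)$ is differentiable, with gradient $g_w(p)$. Consider
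\[
H(p)-\E\Big[\sum_{t\text{ paid in the block}}\rho_t^*(p_t)\ \Big|\ v\Big].
\]
This function is concave, upper semicontinuous and finite somewhere. It equals $-\infty$ unless $|p_t|\le1$ at every node, because the risks are $1$-Lipschitz. It therefore has a maximizer $p$. The optimality condition is $g_w(p)_t\in\partial\rho_t^*(p_t)$ at every paid node, which is equivalent to $p_t\in\partial\rho_t(g_w(p)_t)$.
\end{proof}

Let $F=\E\sum_{t\text{ paid}}|y_t-\hat y_t|^2$, where the sum runs over all blocks. Let $T_0$ be the number of free days.

\begin{lemma}\label{lem:dual}
We have $\Reg\le2\sqrt{TF}+2T_0+2$. For $\beta$-smooth risks, $\Reg\le\beta F/2+2T_0+2$.
\end{lemma}

\begin{proof}
Each free day contributes at most $2$. On a paid day, $p_t\in\partial\rho_t(\hat y_t)$ gives $\rho_t(y_t^*)\ge\rho_t(\hat y_t)+p_t\cdot(y_t^*-\hat y_t)$. Hence
\begin{equation}\label{eq:split}
\rho_t(y_t)-\rho_t(y_t^*)\le\big[\rho_t(y_t)-\rho_t(\hat y_t)-p_t\cdot(y_t-\hat y_t)\big]+p_t\cdot(y_t-y_t^*).
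\end{equation}
The bracket is at most $2|y_t-\hat y_t|$. In the smooth case it is also at most $\frac\beta2|y_t-\hat y_t|^2$.

For the last term, fix a block with root $v$ and $B'\le B$ paid days. The restriction of $q_\theta^*$ lies in $\conv\bR_\theta(v)$. By \eqref{eq:response}, the response $q$ of a household of type $\theta$ thus satisfies
\[
\langle p,q-q_\theta^*\rangle_v\le\langle Z,q^*_\theta-q\rangle_v\le2\tau B'.
\]
Averaging over households gives $\langle p,y-y^*\rangle_v\le2\tau B'$. Given the past and the perturbations, the weather in the block has its conditional law given $v$. So the last terms in \eqref{eq:split} have expected sum at most $2\tau T\le2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:eg}
We have $F\le2VB+6\sigma\sqrt{VT}+5T/n$.
\end{lemma}

\begin{proof}
We use Hoeffding's lemma: a centered variable $U$ that lies in an interval of length $L$ has $\E e^U\le e^{L^2/8}$.

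Fix a block with $B'$ paid days, and condition on the earlier blocks and on the weather. Stack the loads on the paid days into vectors of $\reals^{dB'}$, each of norm at most $\sqrt{B'}$. Put
\[
\bar y=g_\nu(p),\qquad e=\bar y-\hat y,\qquad a_\theta=g_\theta(p)-\hat y,\qquad\zeta=Y-\bar y .
\]
Then $\int a_\theta\,dw=0$, $\int a_\theta\,d\nu=e$ and $|a_\theta|^2\le4B'$. The vector $y$ is an average of $n$ independent responses and has mean $\bar y$. By Hoeffding's lemma and the assumption on the meter noise, $\zeta$ is centered and
\[
\E\, e^{u\cdot\zeta}\le e^{\kappa|u|^2/2}\quad\text{for all }u,\qquad\text{where }\kappa=\sigma^2+B/n .
\]

The updated weights $w'$ have density proportional to $\exp(\eta(e+\zeta)\cdot a_\theta)$ with respect to $w$. Therefore
\[
\KL(\nu\|w')-\KL(\nu\|w)=-\eta\,(e+\zeta)\cdot e+\log\int\exp\big(\eta(e+\zeta)\cdot a_\theta\big)\,dw(\theta).
\]
By Jensen's inequality, the expectation of this difference over $\zeta$ is at most
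\[
-\eta|e|^2+2\eta^2\kappa B'+\log\int\exp(\eta\,e\cdot a_\theta)\,dw(\theta).
\]
Under $w$, the variable $e\cdot a_\theta$ is centered and lies in an interval of length $2\sqrt B|e|$. The logarithm is thus at most $\eta^2B|e|^2/2$, which is at most $\eta|e|^2/2$ because $\eta B\le1$.

We now sum over blocks. The relative entropy starts at $V$ or less and stays nonnegative, so
\[
\E\sum_{t\text{ paid}}|\bar y_t-\hat y_t|^2\le\frac{2V}\eta+4\eta\kappa T\le2VB+6\sigma\sqrt{VT}+\frac{4T}n .
\]
Finally, $y_t-\bar y_t$ is conditionally centered with second moment at most $1/n$, which adds $T/n$.
\end{proof}

To finish, note that $T_0\le rT/B+\min\{r,T\}$. For the first choice of $B$, put $W=(rV)^{1/3}T^{2/3}$. Then $\sqrt{TVB}\le\sqrt{VT}+W$ and $T_0\le2W$. Lemmas~\ref{lem:dual} and~\ref{lem:eg} give
\[
\Reg\le2\sqrt2\,(\sqrt{VT}+W)+2\sqrt6\,\sigma^{1/2}V^{1/4}T^{3/4}+2\sqrt5\,\frac T{\sqrt n}+4W+2\le7\Lambda_{\rm Lip}.
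\]
For the second choice, $VB\le V+\sqrt{rVT}$ and $T_0\le2\sqrt{rVT}$. Thus $F\le6\Lambda_{\rm sm}$ and $2T_0+2\le4\Lambda_{\rm sm}$, which gives the second bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give one construction for the terms without $r$ and one for the term with $r$. The larger of the two bounds proves the claim for $n=\infty$. Throughout, $\psi$ is the Huber function, equal to $|y|^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise. It is convex, $1$-Lipschitz and $1$-smooth. In this appendix, subscripts on loads and prices denote hours.

\subsection{A population of storage devices}\label{app:gadget}

Let $d=k+2$. Encode $z\in\{0,1\}^k$ as the weather $x_1=x_2=0$ and $x_{j+2}=z_j-z_{j-1}$, with $z_0=0$. All devices have $a=b=1$ and $s_0=0$, and draw no power after hour $2$. State bounds that are not mentioned are $[-1,1]$.

Half of the households are \emph{deferrable}. They have $c=0$, $q_1,q_2\in[0,1]$ and $s_2=1$, so that $q_1+q_2=1$. Each of the others is described by a set $A\subseteq\{1,\dots,k\}$. It has $c=1$, $q_1\in[0,1]$, $q_2=0$, and $s_{j+2}\ge0$ for $j\in A$. Since $s_{j+2}=q_1-z_j$, its constraint is $\max_{j\in A}z_j\le q_1\le1$, where the empty maximum is $0$. Let $f$ be the mean of $\max_{j\in A}z_j$ over this half of the population.

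On a given day, let $\pi$ be the share of households offered $p_1<0$, and let $\phi$ be the share offered $p_1<p_2$. Both are chosen by the operator. With $g=f+\pi(1-f)$, the average load is
\begin{equation}\label{eq:gadget}
y_1=(g+\phi)/2,\qquad y_2=(1-\phi)/2 .
\end{equation}
Put $\hat f=1-2\phi$. Then $y_1+y_2=(1+g)/2$ and $y_1-y_2=(g-\hat f)/2$, so
\[
\max_hy_h=\frac{1+g+|g-\hat f|}4,\qquad\psi(y)=\frac{(1+g)^2+(g-\hat f)^2}{16}.
\]
Direct control can choose any $g\in[f,1]$ and $\phi\in[0,1]$, and its optimum is $g=\hat f=f$. Since $g\ge f\ge0$, the day's excess risk is at least
\begin{equation}\label{eq:excess}
|\hat f-f|/4\quad\text{for peak demand},\qquad(\hat f-f)^2/32\quad\text{for }\psi .
\end{equation}

\subsection{The terms without memory}

Let the noise be $N(0,\sigma^2I)$, and put $\varepsilon^2=V/T+\sigma\sqrt{V/T}$. By reducing the noise if necessary, we may assume that $\varepsilon\le1$. It suffices to prove lower bounds of order $T\varepsilon$ and $T\varepsilon^2$. Set
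\[
\ell=1+\lfloor\sigma\sqrt{T/V}\rfloor,\qquad k=\lceil T/\ell\rceil,\qquad\delta=\varepsilon/4 .
\]
Then $\varepsilon^2T/(2V)\le\ell\le T$, so $k\le4V/\varepsilon^2$.

Use the devices above. Under $\nu_0$, the set $A$ is uniform. For $\omega\in\{\pm1\}^k$, the population $\nu_\omega$ includes each $j$ in $A$ independently with probability $1/2+\omega_j\delta$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives $\KL(\nu_\omega\|\nu_0)\le\frac12k\cdot4\delta^2\le V$. On day $t$, let $z$ be the $j$th unit vector, where $j=\lceil t/\ell\rceil$. Then $f=1/2+\omega_j\delta$.

Draw $\omega$ uniformly. Fix a day, and condition on all signs except that day's $\omega_j$. By \eqref{eq:gadget}, this sign affects at most $\ell-1$ earlier readings, and it shifts the mean of each by at most $\delta$. If $\ell=1$, the history is independent of $\omega_j$. Otherwise $\sigma\ge\sqrt{V/T}$, so $\varepsilon^2\le2\sigma\sqrt{V/T}$. The two laws of the history then have relative entropy at most $(\ell-1)\delta^2/(2\sigma^2)\le1/16$.

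In both cases, Pinsker's inequality bounds the total variation distance by $1/2$. Hence $|\hat f-f|\ge\delta$ with probability at least $1/4$. By \eqref{eq:excess}, the regret averaged over $\omega$ is at least $T\varepsilon/64$ for peak demand, and at least $T\varepsilon^2/2048$ for $\psi$.

\subsection{The memory terms}

Let $r\ge1$. A smaller memory also satisfies Assumption~\ref{as:memory}, so we may replace $r$ by $\min\{r,\lfloor T/V\rfloor\}$ and assume that $rV\le T$. Take $d=2$ and no noise. For an integer $\ell\in[r,T/V]$, divide time into $k=\lfloor T/\ell\rfloor$ periods of $\ell$ days. All loads are zero on any remaining days. Put $\delta=\sqrt{V\ell/T}\le1$.

Half of the households are inflexible. Each has a vector $\chi\in\{\pm1\}^k$ and consumes $(\chi_j,0)$ throughout period $j$. Under $\nu_0$, the vector $\chi$ is uniform. Under $\nu_\omega$, its coordinates are independent with means $\omega_j\delta$. As before, $\KL(\nu_\omega\|\nu_0)\le k\delta^2/2\le V$.

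The other households are flexible and identical. On each day such a household is in one of two \emph{modes}, with loads $(\pm\delta,0)$, or it is \emph{resetting}, with load $(0,1)$. In each period it must either stay in one mode throughout, or reset on at least $r$ days.

This set satisfies Assumption~\ref{as:memory}. To pass from $q$ to $q'$ on day $t$, the household resets for $r$ days if that many remain in the period. Otherwise it follows $q$ to the end of the period. In either case it follows $q'$ afterward.

The risk is $(|y_1|+y_2)/2$ in the Lipschitz case and $(\psi(y_1)+y_2)/2$ in the smooth case. Both are nonnegative on feasible loads. Direct control attains zero by choosing mode $-\omega_j$ in period $j$.

Draw $\omega$ uniformly and fix a period $j$. For a flexible household, let $\mu\in\{1,-1,0\}$ be its mode on the first day, with $0$ for resetting. Nothing observed before that day depends on $\omega_j$, so $\E[\omega_j\mu]=0$. If the household stays in one mode, the sum of $\omega_jq_1$ over the period equals $\ell\delta\omega_j\mu$. Otherwise this sum is at least $\ell\delta\omega_j\mu-2\ell\delta$, and the household resets on at least $r$ days. Let $\varphi$ be the expected fraction of flexible households in the second case. Summing over the days of the period,
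\[
\E\sum\omega_j\,y_1\ge\frac{\ell\delta}2(1-2\varphi),\qquad\E\sum y_2\ge\frac{r\varphi}2 .
\]
If $\varphi\ge1/4$, the expected risk in the period is at least $r/16$. If $\varphi<1/4$, it is at least $\ell\delta/8$ in the Lipschitz case, and at least $\ell\delta^2/64$ in the smooth case by Jensen's inequality.

In the Lipschitz case take $\ell=\lfloor(r^2T/V)^{1/3}\rfloor$, so that $\ell\delta\ge r/3$. In the smooth case take $\ell=\lfloor(rT/V)^{1/2}\rfloor$, so that $\ell\delta^2\ge r/4$. Both choices lie in $[r,T/V]$. Each period now costs at least $r/256$, and there are at least $T/(2\ell)$ periods. The regret averaged over $\omega$ is therefore at least $(rV)^{1/3}T^{2/3}/512$ and $\sqrt{rVT}/512$, respectively.

\subsection{Finite populations}

Let $d=4n$, and let every household's daily set be the probability simplex. Under any prices each household chooses a vertex, so $|y|^2\ge1/n$. Direct control attains $|y|^2=1/(4n)$. The regret is at least $T/(2\sqrt n)$ for the risk $|y|$, and at least $3T/(8n)$ for $\psi$. \qed

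\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\mathcal T$ be a decision tree on inputs $u\in\{0,1\}^M$ with at most $S$ leaves. Its accepting leaves give a representation $\mathcal T=C_1+\dots+C_S$ as a sum of conjunctions, where we pad with unsatisfiable conjunctions.

Use the devices of Appendix~\ref{app:gadget} with $k=2M$ and $z=(u,\mathbf 1-u)$. Let $A_i$ consist of the coordinates of $z$ that represent the negations of the literals of $C_i$. Then $\max_{j\in A_i}z_j=1-C_i(u)$. If $A_1,\dots,A_S$ have equal weights, we obtain
\[
f=1-\mathcal T(u)/S .
\]
By \eqref{eq:gadget}, the label $\mathcal T(u)$ and the policy's output determine the meter reading. A learner with $T$ independent labeled examples can therefore simulate the policy exactly, in polynomial time.

On any day, predict the label $1$ if and only if $\hat f<1-1/(2S)$. A wrong prediction implies that $|\hat f-f|\ge1/(2S)$, and by \eqref{eq:excess} it costs at least $1/(8S)$. No day has negative excess risk. So the expected number of wrong predictions is at most $8SCd^CT^{1-\gamma}$.

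The learner fixes the policy's random bits and picks a uniform day $t$. To classify a new input, it substitutes that input for the $t$th example and returns the prediction of day $t$. The examples are independent and identically distributed, so this hypothesis has expected error at most $8SCd^CT^{-\gamma}$. For any $\epsilon,\delta>0$, this is at most $\epsilon\delta$ for some $T$ polynomial in $M$, $S$, $1/\epsilon$ and $1/\delta$. By Markov's inequality, the error then exceeds $\epsilon$ with probability at most $\delta$. \qed

\section{Proofs for the serial tariff}\label{app:serial}

\subsection{Proof of Theorem~\ref{thm:serial}}

\noindent\textbf{Incentives.} The prices of class $1$ depend only on the weather. The loads and forecasts of a class are determined by its prices, its members and their strategies, and exogenous randomness. By \eqref{eq:serial} and induction, the prices of class $j$ depend on households only through the members and strategies of classes $1,\dots,j-1$. This proves the first two claims.

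A household can deviate to any fixed plan in $\bR_\theta$ without changing its prices. By linearity, its equilibrium bill is at most the expected bill of $q_\theta^*$. Let $y^*_{t,j}$ be the average of $q^*_{\theta,t}$ over class $j$, and write $\avg_j=\frac1m\sum_j$. Averaging over households gives
\begin{equation}\label{eq:nash}
\E\sum_t\avg_j\,p_{t,j}\cdot y_{t,j}\le\E\sum_t\avg_j\,p_{t,j}\cdot y^*_{t,j}.
\end{equation}

\noindent\textbf{Sampling.} Let $\mathcal F_j$ be generated by the weather, the members of the classes before $j$, and all exogenous randomness other than the partition. The price $p_{t,j}$ is $\mathcal F_j$-measurable. Put $D_{t,j}=\E[y^*_{t,j}\mid\mathcal F_j]-y^*_t$. This is the error of an average over the households outside those classes. They form a uniform sample without replacement of size at least $m-j+1$, so
\begin{equation}\label{eq:sample}
\E|D_{t,j}|^2\le\frac1{m-j+1}.
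\end{equation}
When $n=\infty$, we have $D_{t,j}=0$.

\medskip\noindent\textbf{One day.} Drop the index $t$. Let $S_j=\sum_{l\le j}\hat y_l$, and let $\Phi_j$ be the conjugate of $j\rho^*+\frac\lambda2|\cdot|^2$. By the duality between strong convexity and smoothness, $\Phi_j$ is $L_j$-smooth. Here $L_j=1/\lambda$ in the first case of the theorem, and $L_j=\beta/j$ in the second. We have $p_j=\nabla\Phi_j(S_{j-1})$. With $\Phi_0(0)=0$,
\[
\Phi_j(S_j)\le\Phi_j(S_{j-1})+p_j\cdot\hat y_j+\frac{L_j}2\le\Phi_{j-1}(S_{j-1})-\rho^*(p_j)+p_j\cdot\hat y_j+\frac{L_j}2 .
\]
Take $u\in\partial\rho(y)$, where $y=\avg_jy_j$. Then $\rho(y)=u\cdot y-\rho^*(u)$, and $\Phi_m(S_m)\ge u\cdot S_m-m\rho^*(u)-\lambda/2$. Sum the last display over $j$ and put $e_j=y_j-\hat y_j$. This gives
\[
\rho(y)\le\avg_j\big[p_j\cdot y_j-\rho^*(p_j)+(u-p_j)\cdot e_j\big]+\Gamma,\qquad\Gamma=\frac1{2m}\Big(\lambda+\sum_jL_j\Big).
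\]
Now sum over days, apply \eqref{eq:nash}, and condition on $\mathcal F_j$. With the index $t$ still suppressed,
\begin{equation}\label{eq:master}
\Reg\le\E\sum_t\avg_j\Big[\big(p_j\cdot y^*-\rho^*(p_j)-\rho(y^*)\big)+p_j\cdot D_j+(u-p_j)\cdot e_j\Big]+T\Gamma .
\end{equation}

\noindent\textbf{Lipschitz risks.} The first term in the bracket is nonpositive, by Fenchel's inequality. We also have $|u|,|p_j|\le1$ and $\Gamma=1/\sqrt m$. By \eqref{eq:sample}, $\avg_j\E|D_j|\le2/\sqrt m$. Thus $\Reg\le2\Err_1+3T/\sqrt m$.

\medskip\noindent\textbf{Smooth risks.} Let $p^*=\nabla\rho(y^*)$ and $\Delta_j=p_j-p^*$. Since $\rho^*$ is $(1/\beta)$-strongly convex, the first term in the bracket is at most $-|\Delta_j|^2/(2\beta)$. The vector $p^*$ depends only on the weather, so $\E[p^*\cdot D_j]=0$. Up to this centered term, the bracket is at most
\[
-\frac{|\Delta_j|^2}{2\beta}+\Delta_j\cdot(D_j-e_j)+(u-p^*)\cdot e_j\le\beta|D_j|^2+2\beta|e_j|^2+\frac{|u-p^*|^2}{4\beta}.
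\]
Smoothness also gives $\rho(y)-\rho(y^*)\ge p^*\cdot(y-y^*)+|u-p^*|^2/(2\beta)$. For each realization of the randomness other than the weather, the aggregate load is a plan in $\mathcal K$. The optimality of $y^*$ therefore yields $\E\sum_tp^*\cdot(y-y^*)\ge0$, and so $\E\sum_t|u-p^*|^2\le2\beta\,\Reg$. Substituting into \eqref{eq:master} and using \eqref{eq:sample},
\[
\Reg\le\tfrac12\Reg+2\beta\,\Err_2+\frac{3\beta T}{2m}\sum_{j=1}^m\frac1j .
\]
Rearranging proves the second bound. \qed

\subsection{Proof of Corollary~\ref{cor:serial}}

(a) We build a forecaster for a single device that is wrong on at most $15dG$ days. It combines the closure algorithm \citep{helmbold} with weighted majority \citep{littlestone}.

For each of the $G^4$ guesses of $(a,b,c,s_0)$, an expert reconstructs the past states from the past loads by \eqref{eq:storage}. For every hour, it forms the smallest intervals with endpoints on the grid that contain the past states and the past loads. It predicts the lexicographically first bill minimizer under these bounds. If this prediction is undefined or lies outside the unit ball, it predicts $0$.

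For the correct guess, these intervals lie inside the true ones. Suppose that today's load and state respect them. Then today's load is also the first minimizer in the smaller feasible set, and the expert is right. Otherwise one of the $2d$ intervals grows. This expert therefore errs on at most $1+2d(G-1)\le2dG$ days.

Give all experts unit weight. Predict a value with the largest total weight, and halve the weight of each expert that errs. When the forecaster errs, the correct value carries at most half of the weight, so the total weight shrinks by a factor of at most $3/4$. After $M$ errors we thus have $2^{-2dG}\le G^4(3/4)^M$, which gives $M\le15dG$. Each error has norm at most $2$.

For finite $n$, take $m=n$. Then $\Err_1\le30dG$, and Theorem~\ref{thm:serial} applies. For $n=\infty$, take $m=T^2$. Meter $T^2$ independently sampled households in each class, and average their forecasts. The prices of a class are independent of its sample, so the expected sampling error is at most $1/T$ per day. Hence $\Err_1\le30dG+1$ and $\Reg\le60dG+5$. For peak demand, the computation consists of polynomially many linear programs and projections onto the simplex.

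\medskip
(b) Take $m=T^2$, and define the forecasters by induction on $j$. Suppose that those of the earlier classes are fixed and deterministic. Under each candidate population, the equilibrium prices of class $j$ are then a function of the weather. Each household chooses its lexicographically first optimal plan for these prices. So the operator can compute the load plan of class $j$ under each candidate.

The forecaster for class $j$ takes a plurality vote among the candidates whose plans agree with all earlier readings of that class. The true candidate always survives, and each error removes at least half of the survivors. Thus $\Err_1\le2\log_2N$, and Theorem~\ref{thm:serial} gives $\Reg\le4\log_2N+3$. \qed

\end{document}
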